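# Which Arrangements of Features Can Have Low Entanglement? Symmetry Forces Convolutional Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Alexander, De La Vega, Razin and Cohen tied the suitability of data for a locally connected neural network to its quantum entanglement under canonical partitions of features. Their condition depends on how the $N$ features are arranged, and gives no indication of which arrangements can satisfy it. We determine the form of a near-optimal arrangement whenever the data has a transitive group of symmetries.

For translation-invariant data, a *dilated* arrangement, built from nested arithmetic progressions, has entanglement within a factor $O(\log N)$ of the optimum over all arrangements and all trees. It is found with at most $4N$ entanglement evaluations, and a factor $\Omega(\sqrt{\log N})$ is unavoidable for such arrangements. For an arbitrary transitive group, the optimum is matched within $N^{\epsilon}$ using only invariant clusters and $O(1/\epsilon)$ nested cyclic orders. For primitive groups, this means that arrangement can matter polynomially only if the features form a periodic grid of bounded dimension.

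The theorems hold for every symmetric submodular function. They yield a necessary and sufficient condition for accurate prediction by a dilated convolutional model, and a nearly linear lower bound on the trellis complexity of constant-rate cyclic codes of prime length.

## 1 Introduction

Locally connected neural networks succeed mostly on sequences, images and volumes. In each case the features sit on a low-dimensional grid, and the network joins features that are adjacent on it. Local connectivity itself requires no grid, since features may be joined along any tree. One may therefore ask *whether grids are a convention, or are forced by the data*.

The framework of Alexander et al. [1] makes this question precise. It assigns a tensor to a data distribution, and measures suitability by the largest entanglement of that tensor under the partitions induced by the network. Data can then be made more suitable by rearranging its features. The authors of [1] found the search for an arrangement computationally prohibitive, and replaced entanglement by a correlation-based surrogate whose justification they left open. They also named translation invariance as a property of natural data that lies outside their theory.

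In this paper we show that invariance resolves the search, with no surrogate. Suppose first that the distribution is unchanged by cyclic shifts. We prove that the features can be listed along nested arithmetic progressions, as in strided and dilated convolutions, at a cost of only $O(\log N)$ in entanglement. We assume no correlation decay, spectral gap or parametric form. A greedy algorithm finds the progressions. If their entanglement is high, this certifies that every arrangement has high entanglement.

Translation invariance presupposes a grid, so we next remove it and assume only that all features look alike, meaning that some group of symmetries acts transitively on them. We prove that, up to a factor $N^\epsilon$, low entanglement has only two sources: invariant clusters whose order is immaterial, and cyclic coordinates along which the data is translation invariant. At most $4/\epsilon$ such coordinates are nested. Thus a low-dimensional grid is a consequence of symmetry and low entanglement.

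The main obstacle is that entanglement is not a sum over pairs of features, so spectral graph theory does not apply to it. We combine an inequality from circuit complexity with a random averaging operator built from symmetric copies of one good partition. The operator commutes with the symmetries, and its leading eigenfunctions have level sets of low average entanglement.

Sections 2 and 3 cover related work and preliminaries. Section 4 treats translation-invariant data, Section 5 derives consequences for fitting and prediction, and Section 6 treats general symmetry. Section 7 concludes, and Appendix A contains the deferred proofs.

## 2 Related Work

The influence of pooling geometry on the dependencies that a network can model was studied in [6, 14], and turned into a condition on data in [1]. Kondor and Trivedi [13] derive convolution from equivariance of each layer. Here only the data is symmetric, and the competing architectures are arbitrary trees.

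Trees for tensor networks are usually chosen heuristically, as in [3]. Cohen [7] gives recovery guarantees for gapped tree tensor networks. For general tensors, Baba and Owhadi [2] show that near-optimal storage requires the spectra of exponentially many partitions. For general symmetric submodular functions, polynomially many evaluations cannot approximate the best balanced partition within $o(\sqrt{N/\log N})$ [22]. We bypass this barrier through symmetry.

For cut functions of abelian Cayley graphs of degree $d$, spectral cuts are $O(\sqrt d)$-optimal [12]; see [9, 21] for later developments. Small separations in vertex-transitive graphs have a ring-like structure [8]. These results concern edges and vertices of a graph, and do not cover entanglement or mutual information.

We borrow four ingredients.

- Lemma 1 is Razborov's bound on submodular complexity measures [19], stated for partitions.
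- The entropy argument in Lemma 4 is the one used in correlation rounding [18].
- The passage from mutual information to short prediction windows follows the idea of Sharan et al. [20].
- Section 6 invokes a theorem of Tessera and Tointon [23], which builds on [4, 5].

## 3 Preliminaries

**Notation.** Features are indexed by a set $V$ of size $N\ge2$. We write $L:=\log_2N$ and $K^c:=V\setminus K$. A subset of a set $W$ is *balanced in $W$* if it contains between one third and two thirds of $W$.

### 3.1 Data Tensors and Entanglement

A distribution over features $x^{(v)}\in\mathbb R^D$ (with $D\ge2$) and a label $y\in\{\pm1\}$ has the *data tensor*
$$\mathcal D:=\mathbb E\big[y\cdot\otimes_{v\in V}x^{(v)}\big],$$
which we assume is nonzero. For $K\subseteq V$, arrange $\mathcal D/\|\mathcal D\|$ as a matrix whose rows correspond to the axes in $K$. The *entanglement* $QE(K)$ is the entropy of its squared singular values.

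An *arrangement* is an ordering of $V$. When $N$ is a power of two, its *canonical sets* are the intervals obtained by repeated halving. They are the sets below the nodes of the locally connected tensor network of [1], a perfect binary tree whose inner axes have length $R$, called the *width*. We use two known facts.

**(F1)** If a network of width $R$ fits $\mathcal D$ with relative Frobenius error $\epsilon\le1/4$, then every canonical set has $QE(K)\le\ln R+\epsilon N\ln D+2\sqrt{2\epsilon}$ [1, Theorem 1].

**(F2)** Some network of width $R$ has squared relative error at most the sum, over canonical sets, of the squared singular values beyond the $R$'th [10].

### 3.2 Connectivity Functions

**Definition 1.** A *connectivity function* is a map $F:2^V\to\mathbb R_{\ge0}$ satisfying $F(\emptyset)=0$, $F(K)=F(K^c)$ and
$$F(X\cap Y)+F(X\cup Y)\le F(X)+F(Y).$$

Entanglement is a connectivity function by strong subadditivity [15]. So is the mutual information $I(x_K;x_{K^c})$ of discrete features. Replacing $Y$ by $Y^c$ in the definition gives
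$$F(X\setminus Y)+F(Y\setminus X)\le F(X)+F(Y).\tag{1}$$
In particular, the union, intersection, difference and symmetric difference of $X$ and $Y$ all have value at most $F(X)+F(Y)$.

**Definition 2.** In a tree of maximum degree three with leaf set $V$, each edge induces a partition $(K,K^c)$. Let $\mathrm{OPT}(F)$ be the minimum, over all such trees, of the largest $F(K)$ induced by an edge.

This quantity is the branch-width of $F$. Every arrangement has a canonical set with $F(K)\ge\mathrm{OPT}(F)$. The minimum also ranges over unbalanced trees, including the chains of recurrent networks.

We call $F$ *invariant* under a group $\Gamma$ of permutations of $V$ if $F(\gamma K)=F(K)$ for all $\gamma\in\Gamma$ and $K\subseteq V$. Entanglement and mutual information are invariant whenever permuting features by $\Gamma$ preserves the joint distribution of features and label.

## 4 Dilated Arrangements Are Nearly Optimal for Translation-Invariant Data

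In this section $V$ is a finite abelian group acting on itself by translations. For example, $V=\mathbb Z_N$ models periodic audio and $V=\mathbb Z_n^2$ models periodic images.

### 4.1 Dilated Arrangements

**Definition 3.** Choose subgroups $V=H_0>H_1>\dots>H_r=\{0\}$ and elements $g_i\in H_{i-1}$ such that $H_{i-1}/H_i$ is cyclic of order $q_i\ge2$ and generated by $g_i$. The corresponding *dilated arrangement* lists the features
$$j_1g_1+\dots+j_rg_r,\qquad 0\le j_i<q_i,$$
in lexicographic order of $(j_1,\dots,j_r)$. A *segment* is a translate of $\{0,g_i,\dots,(j-1)g_i\}+H_i$, where $1\le j\le q_i$.

On $\mathbb Z_N$, taking $r=1$ and $g_1=1$ gives the usual order. Taking $N$ a power of two and all $q_i=2$ gives the even–odd hierarchy of dilated convolutional networks. On $\mathbb Z_n^2$, raster scans are examples.

When $N$ is a power of two, so is every $q_i$. Each canonical set is then a segment, and canonical sets of equal size are translates of one another.

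### 4.2 Finding a Nearly Optimal Arrangement

For $X\subseteq W\subseteq V$, define
$$F_W(X):=F(X)+F(W\setminus X)-F(W).$$
When $F=QE$, this is the quantum mutual information between the two parts of $W$. For a map $\theta$ into $\mathbb Z_q$, a *$\theta$-arc of length $j$* is the preimage of $j$ cyclically consecutive residues.

> **Algorithm 1: Arranging translation-invariant data**
>
> 1. Let $H_0:=V$.
> 2. For $i=1,2,\dots$, while $H:=H_{i-1}$ is nontrivial:
>    - Among all surjective homomorphisms $\theta:H\to\mathbb Z_q$ with $q\ge2$, choose one minimizing $F_H$ on a $\theta$-arc of length $\lfloor q/2\rfloor$.
>    - Let $H_i:=\ker\theta$, and choose $g_i$ with $\theta(g_i)=1$.
> 3. Return the resulting dilated arrangement.

**Theorem 1.** *Let $F$ be a translation-invariant connectivity function on an abelian group of order $N$. Algorithm 1 evaluates $F$ at most $4N$ times, and every segment $K$ of its output satisfies*
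$$F(K)\le108\,L\cdot\mathrm{OPT}(F).$$
*In particular, if $N$ is a power of two, this holds for every canonical set. If $N$ is prime, $108$ may be replaced by $18$.*

*Proof sketch (proof in Appendix A.2).* Take a balanced partition from an optimal tree, and overlay $O(L)$ random translates of it. Every union of the resulting cells has value $O(L)\cdot\mathrm{OPT}(F)$. Averaging within cells is, in expectation, a convolution, and an entropy argument shows that it retains at least half of some nontrivial character. Convexity transfers the bound to the level sets of that character, and concavity extends it to all arcs. The losses from successive subgroups form a geometric series. ∎

The entanglement of an empirical data tensor is computable in polynomial time [17, 1]. Algorithm 1 therefore runs in polynomial time on any training set augmented with all of its shifts.

### 4.3 A Growing Factor Is Unavoidable

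**Theorem 2.** *For every $N=2^L$ there is a translation-invariant data distribution on $\mathbb Z_N$, with $D=2N$, for which:*

1. *every dilated arrangement has a canonical set of entanglement $N\ln2$; and*
2. *some arrangement has entanglement at most $10N\ln2/\sqrt L$ on all canonical sets.*

*Proof sketch (proof in Appendix A.3).* For each $n$, one random bit is shared by the features $n,n+1,n+2,n+4,\dots,n+N/2$. The top partition of a dilated arrangement splits all $N$ of these groups. Sorting indices by the number of alternations in their binary expansions splits few of them. ∎

## 5 Dilated Arrangements Govern Fitting and Prediction

### 5.1 Fitting the Data Tensor

The condition of [1] concerns one given arrangement. Theorem 1 provides a single number that constrains all arrangements.

**Corollary 1.** *Let the data distribution be translation invariant, with $N$ a power of two. Let $S$ be the largest entanglement of a canonical set in the output of Algorithm 1, run with $F=QE$.*

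1. *If, under any arrangement, a network of width $R$ fits $\mathcal D$ with relative error $\epsilon\le1/4$, then $S\le108L\,(\ln R+\epsilon N\ln D+2\sqrt{2\epsilon})$.*
2. *Under the output arrangement, relative error $\epsilon>0$ is attainable with every width $R\ge2$ satisfying $\ln R\ge\sqrt{2NS\ln D}/\epsilon$.*

*Proof.* The first claim combines (F1) with Theorem 1. For the second, squared singular values beyond the $R$'th are at most $1/R$, so for each canonical set $K$ their sum is at most $S/\ln R$. The sum vanishes if $D^{|K|}\le R$, and at most $2N\ln D/\ln R$ canonical sets have $D^{|K|}>R$. By (F2), the squared error is at most $2NS\ln D/(\ln R)^2\le\epsilon^2$. ∎

### 5.2 Necessary and Sufficient Condition for Accurate Prediction

For predicting features under log-loss, Theorem 1 gives a characterization that is tight up to logarithmic factors and allows any non-linearity.

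Let the features take finitely many values and have a translation-invariant distribution, with $N$ a power of two. Fix a dilated arrangement and a power of two $w\le N$. A *dilated convolutional model with window $w$* predicts each feature from its predecessors in its canonical set of size $w$. The same predictor is shared by all $N/w$ of these sets.

Write $\mathrm{Ent}$ for Shannon entropy, and let $K$ be a canonical set of size $w$. The least excess log-loss per feature of such a model, relative to the true distribution, is
$$e(w):=\frac{\mathrm{Ent}(x_K)}{w}-\frac{\mathrm{Ent}(x_V)}{N}\ \ge\ 0.$$

**Corollary 2.** *Let $F(K):=I(x_K;x_{K^c})$. The output of Algorithm 1 satisfies, for every window $w$,*
$$e(w)\le\frac{108L\cdot\mathrm{OPT}(F)}{w}.$$
*Conversely, if some dilated arrangement has $e(w)\le k/w$ for every window $w$, then $\mathrm{OPT}(F)\le2Lk$.*

*Proof.* The chain rule and invariance give $\mathrm{Ent}(x_V)\ge(N/w)\,\mathrm{Ent}(x_K\mid x_{K^c})$. Hence $w\,e(w)\le F(K)$, and Theorem 1 applies.

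Conversely, let $K$ be canonical of size $w<N$, with sibling $K'$ and parent $P=K\cup K'$. Then
$$F(K)=I(x_K;x_{K'})+I(x_K;x_{P^c}\mid x_{K'})\le2w\big(e(w)-e(2w)\big)+F(P)\le2k+F(P).$$
Iterating up to the root proves the claim. ∎

For example, suppose the data is generated by a network on an arbitrary tree as in Definition 2, where each edge carries a $B$-bit variable given which its two sides are independent. Then $\mathrm{OPT}(F)\le B\ln2$. Whatever the wiring and the local computations, a dilated convolutional model with window $O(1+BL/\epsilon)$ attains excess loss at most $\epsilon$.

### 5.3 Data That No Arrangement Makes Suitable

For a linear code of length $N$ and dimension $m$, let $\rho(K)$ be the dimension of its projection to the coordinates $K$. The connectivity function $F(K):=\rho(K)+\rho(K^c)-m$ gives the state dimensions in minimal trellis and tree realizations of the code. For uniformly random codewords over a finite field, it is proportional to mutual information. Finding the best coordinate order for a trellis is NP-hard in general [11].

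**Corollary 3.** *Every cyclic code of prime length $N$ and dimension $m$, over any field, satisfies*
$$\mathrm{OPT}(F)\ge\frac{\min\{m,N-m\}}{18\log_2N}.$$

*Proof.* Fix a dilated arrangement, and let $\rho_j$ be the rank of an arc of length $j$. By submodularity and invariance, the increments $\rho_j-\rho_{j-1}\in\{0,1\}$ are non-increasing. Thus $\rho_j=\min\{j,m\}$, and an arc of length $\lfloor N/2\rfloor$ has $F=\min\{m,N-m\}$. Apply Theorem 1. ∎

Since $F\le\min\{m,N-m\}$ everywhere, no order and no tree improves on the worst one by more than a logarithmic factor.

## 6 Under Any Transitive Symmetry, Low Entanglement Comes From Clusters and Cycles

We now let $\Gamma$ be any transitive group of permutations of $V$. The features carry no geometry in advance.

**Definition 4.** A *cluster-and-cycle decomposition of index $C$* starts from the pair $(V,\Gamma)$. It applies one of the following steps to each pair $(W,\Lambda)$ with $|W|\ge2$.

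- **Cluster step.** Split $W$ into the blocks of a $\Lambda$-invariant partition with at least two blocks. Continue in each block with its stabilizer in $\Lambda$.
- **Cycle step.** Choose a subgroup $\Lambda'\le\Lambda$ of index at most $C$, a surjective homomorphism $\varphi:\Lambda'\to\mathbb Z_q$ with $q\ge2$, and a map $\theta:W\to\mathbb Z_q$ satisfying
$$\theta(\gamma v)=\theta(v)+\varphi(\gamma)\qquad\text{for all }\gamma\in\Lambda',\ v\in W.$$
Split $W$ into the slices $\theta^{-1}(0),\dots,\theta^{-1}(q-1)$. Continue in each slice with $\ker\varphi$.

An arrangement *follows* the decomposition if it lists every part contiguously and lists slices in the order above. The blocks of a cluster step may appear in any order.

In a cycle step, $\theta$ is a spatial coordinate on which symmetries act by translation. A cluster step involves no notion of proximity between blocks.

**Theorem 3.** *For every $\epsilon\in(0,1)$ there are integers $C$ and $N_0$ with the following property. Let $N\ge N_0$, and let $F$ be a connectivity function invariant under a transitive group $\Gamma$. Then there is a cluster-and-cycle decomposition of index $C$, with at most $4/\epsilon$ cycle steps on each branch, such that every interval $K$ of every arrangement following it satisfies*
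$$F(K)\le N^{\epsilon}\cdot\mathrm{OPT}(F).$$

*Proof sketch (proof in Appendix A.4).* Join two features if a random symmetric copy of a good partition rarely separates them. If this graph is disconnected, its components are the clusters. Otherwise its diameter is polynomially large, and by [23] the group has a large quotient that is abelian up to bounded index. The averaging operator then has a leading eigenfunction that transforms by a character. Either this function reveals clusters, or its phase supplies a cyclic coordinate. ∎

A transitive group is *primitive* if its only invariant partitions are $\{V\}$ and the partition into singletons. For such groups the theorem identifies the group itself.

**Corollary 4.** *For every $\epsilon\in(0,1)$ there are $C'$ and $N_0$ such that, if $N\ge N_0$ and the connectivity function $F$ is invariant under a primitive group $\Gamma$, at least one of the following holds.*

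1. *Arrangement is nearly irrelevant: $F(K)\le N^\epsilon\cdot\mathrm{OPT}(F)$ for **all** $K\subseteq V$.*
2. *The features form a grid: $V$ can be identified with $\mathbb Z_p^P$, for a prime $p$ and $P\le C'$, so that the translations form a subgroup of $\Gamma$ of index at most $C'$.*

*Proof.* If the first step in Theorem 3 is a cluster step, its blocks are singletons. Every set is then an interval of some arrangement following the decomposition, which gives the first alternative.

Otherwise, let $\Lambda_0$ be the intersection of the conjugates of $\Lambda'$. It is normal in $\Gamma$ and has index at most $C':=C!$, so it is nontrivial when $N>C'$. Nontrivial normal subgroups of a primitive group are transitive. The commutator subgroup of $\Lambda_0$ is normal in $\Gamma$ and preserves every slice, so it is trivial.

Thus $\Lambda_0$ is abelian and transitive, hence regular. It is therefore a minimal normal subgroup, and so is isomorphic to $\mathbb Z_p^P$. It is generated by the at most $C'$ conjugates of any one nonidentity element, which gives $P\le C'$. ∎

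In the second case Theorem 1 applies, so a dilated arrangement of the grid is optimal up to $O(\log N)$.

## 7 Conclusion

### 7.1 Summary

For translation-invariant data, the search over all arrangements and trees reduces to a search over dilations, with a logarithmic loss in entanglement. For arbitrary transitive symmetry, clusters and a bounded number of cyclic coordinates account for the optimum up to $N^\epsilon$. This explains why grids accompany the successful use of local connectivity on symmetric data.

### 7.2 Limitations and Future Work

**Entanglement versus width.** Our theorems compare entropies. They do not show that width $R$ under some arrangement implies width $R^{O(\log N)}$ under a dilated one. For the classification objective of [1], the sufficient width in Corollary 1 is only subexponential. The nearly tight characterization of Corollary 2 concerns log-loss per feature.

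**Symmetry and samples.** We assume exact invariance, and hence periodic boundaries. The entanglement of an empirical tensor is at most the logarithm of the number of instances, so a logarithmic approximation factor is most informative at the population level.

**Sharpness.** The optimal factor for dilated arrangements lies between $\sqrt{\log N}$ and $\log N$, up to constants. Theorem 3 is existential, and inherits ineffective constants from [23].

### 7.3 Outlook

The main proofs use only submodularity and symmetry. They apply equally to ordering the sites of a translation-invariant quantum state, and to other submodular measures of dependence between features.

## A Deferred Proofs

### A.1 Useful Lemmas

The *cells* of sets $A_1,\dots,A_t$ are the classes of elements that belong to exactly the same sets $A_i$.

**Lemma 1 (after Razborov [19]).** *If $F$ is a connectivity function and $B$ is a union of cells of $A_1,\dots,A_t$, then $F(B)\le2\sum_iF(A_i)$.*

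*Proof.* Let $Z_j$ be a uniformly random union of cells of $A_1,\dots,A_j$, so that $F(Z_0)=0$. If $Z_j'$ is an independent copy of $Z_j$ and $A=A_{j+1}$, then $(Z_j\setminus A)\cup(A\setminus Z_j')$ is distributed as $Z_{j+1}$. By subadditivity, equality in distribution of $Z_j$ and $Z'_j$, and (1),
$$\mathbb EF(Z_{j+1})\le\mathbb E\big[F(Z_j\setminus A)+F(A\setminus Z_j)\big]\le\mathbb EF(Z_j)+F(A).$$
Hence $\mathbb EF(Z_t)\le\sum_iF(A_i)$. Finally, $B=Z_t\triangle(Z_t\triangle B)$, and $Z_t\triangle B$ is distributed as $Z_t$. ∎

**Lemma 2.** *Let $W\subseteq V$ with $|W|\ge2$. Then $F_W$ is a connectivity function on $W$, invariant under every symmetry of $F$ that preserves $W$. Some set $A$ balanced in $W$ has $F_W(A)\le2\,\mathrm{OPT}(F)$.*

*Proof.* Both $F(X)$ and $F(W\setminus X)$ are submodular in $X$, and $F_W\ge0$ by subadditivity. The other properties in the first claim are immediate.

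An optimal tree has an edge whose partition $(K,K^c)$ makes $A:=K\cap W$ balanced in $W$. Otherwise, orient each edge toward the side holding more than two thirds of $W$, and consider a sink. It is not a leaf, since $|W|\ge2$. Its at most three branches each hold less than one third of $W$, a contradiction.

Submodularity gives
$$F(K\cap W)+F(K^c\cap W)\le2F(K)+2F(W)-F(K\cup W)-F(K^c\cup W).$$
It also gives $F(K\cup W)+F(K^c\cup W)\ge F(W)$. Therefore $F_W(A)\le2F(K)$. ∎

For a connectivity function $F$ on $W$ and $h:W\to\mathbb R$, the *Lovász extension* is
$$\widehat F(h):=\int_{-\infty}^\infty F(\{h>\tau\})\,d\tau.$$
It is convex and positively homogeneous [16]. Moreover $\widehat F(|h|)\le\widehat F(h)$, because $\{|h|>\tau\}=\{h>\tau\}\cup\{h\ge-\tau\}^c$ for $\tau>0$.

Let a finite group $\Lambda$ act on $W$, and let $A\subseteq W$. Draw $\gamma_1,\dots,\gamma_t\in\Lambda$ independently and uniformly. Let $\Pi_t$ be the orthogonal projection that averages a function over each cell of $\gamma_1A,\dots,\gamma_tA$, and define
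$$T_t:=\mathbb E\,\Pi_t.$$
This operator is real and symmetric, with $0\preceq T_t\preceq I$. It commutes with $\Lambda$, because the distribution of the cells is $\Lambda$-invariant.

**Lemma 3.** *Let $F$ be a $\Lambda$-invariant connectivity function on $W$. If $h:W\to[-1,1]$ satisfies $T_th=\lambda h$ with $\lambda\ge1/2$, then $\widehat F(h)\le8t\,F(A)$.*

*Proof.* The function $\Pi_th$ takes values in $[-1,1]$, and its level sets are unions of cells. Lemma 1 gives $\widehat F(\Pi_th)\le4tF(A)$. By convexity,
$$\lambda\widehat F(h)=\widehat F(\mathbb E\,\Pi_th)\le4tF(A).\qquad∎$$

**Lemma 4.** *Let $F$ be a translation-invariant connectivity function on an abelian group $H$ of order $n\ge2$, and let $A$ be balanced in $H$. There is a surjective homomorphism $\theta:H\to\mathbb Z_q$, with $q\ge2$, all of whose arcs satisfy $F\le18\log_2(n)\,F(A)$. Moreover, for every surjective homomorphism onto a group $\mathbb Z_q$, the largest value of $F$ on its arcs is attained at length $\lfloor q/2\rfloor$.*

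*Proof.* **Concavity.** For a surjective homomorphism $\theta:H\to\mathbb Z_q$, let $f(j)$ be the common value of $F$ on arcs of length $j$. Submodularity, applied to two such arcs offset by one residue, gives $f(j-1)+f(j+1)\le2f(j)$ for $0<j<q$. Also $f(0)=0$ and $f(j)=f(q-j)$. The maximum is therefore $f^*=f(\lfloor q/2\rfloor)$, and
$$f(j)\ge2f^*\min\{j/q,\,1-j/q\}.\tag{2}$$

**A large eigenvalue.** Let $m:=\lceil\frac94\log_2n\rceil$. Draw $u,s_1,\dots,s_m\in H$ independently and uniformly, and let $b_j$ be the indicator of $u\in A+s_j$. Given the shifts, $(b_1,\dots,b_m)$ is a function of $u$, so it has at most $\log_2n$ bits of entropy. By the chain rule, for some $0\le t<m$, the bit $b_{t+1}$ has at most $4/9$ bits of entropy given $b_1,\dots,b_t$ and the shifts.

Its conditional probability of being one is $p=(\Pi_t\mathbf 1_{A+s_{t+1}})(u)$, where $\Pi_t$ is built from $s_1,\dots,s_t$. Binary entropy is at least $4p(1-p)$ bits. Taking inner products under the uniform distribution on $H$, and using that $s_{t+1}$ is independent of $\Pi_t$,
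$$\frac19\ge\mathbb E\,p(1-p)=\mathbb E_s\big\langle\mathbf 1_{A+s},(I-T_t)\mathbf 1_{A+s}\big\rangle.$$

Since $T_t$ commutes with translations, every character $\chi$ is an eigenfunction, with an eigenvalue $\lambda_\chi\in[0,1]$. The right side equals $\sum_\chi|\langle\mathbf 1_A,\chi\rangle|^2(1-\lambda_\chi)$. By Parseval's identity, the nontrivial characters carry total weight $\frac{|A|}n\big(1-\frac{|A|}n\big)\ge\frac29$. Hence some nontrivial $\chi$ has $\lambda_\chi\ge1/2$.

**From the character to its arcs.** Write $\chi=e^{2\pi i\theta/q}$ with $\theta:H\to\mathbb Z_q$ surjective, and let $h:=\operatorname{Re}\chi$. The level sets of $h$ are $\theta$-arcs. Furthermore $|h|\le1$, $\mathbb Eh=0$ and $\mathbb Eh^2\ge1/2$. If $\mu$ is a median of $h$, then (2) gives
$$\widehat F(h)\ge2f^*\int\min\{\Pr(h>\tau),\Pr(h\le\tau)\}\,d\tau=2f^*\,\mathbb E|h-\mu|\ge2f^*\,\mathbb E[(h-\mu)h]\ge f^*.$$
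By Lemma 3, $f^*\le8tF(A)\le18\log_2(n)F(A)$. ∎

### A.2 Proof of Theorem 1

Let $\beta:=36L\cdot\mathrm{OPT}(F)$, and consider step $i$, with $H=H_{i-1}$. Apply Lemma 4 to $F_H$ and the balanced set from Lemma 2. Some homomorphism then has $F_H\le\beta$ on all of its arcs. By the last assertion of Lemma 4, so does the homomorphism $\theta$ chosen by the algorithm.

Let $a(j)$ be the value of $F$ itself on a $\theta$-arc of length $j$. As in Lemma 4, $a$ is concave, now with $a(0)=0$ and $a(q)=F(H)$. Thus $a(q-j)\ge(1-j/q)F(H)$. The bound on $F_H$ reads $a(j)+a(q-j)\le\beta+F(H)$, and so
$$a(j)\le\beta+\frac jq\,F(H).\tag{3}$$

Taking $j=1$ gives $F(H_i)\le\beta+F(H_{i-1})/2$. Since $F(H_0)=0$, induction yields $F(H_i)\le2\beta$ for all $i$. By (3) and invariance, every segment has value at most $3\beta=108L\cdot\mathrm{OPT}(F)$.

If $N$ is prime, there is only one step and $F_V=2F$, so the bound is $\beta/2$.

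The homomorphisms examined at step $i$ correspond to the $|H_{i-1}|-1$ nontrivial characters. The step therefore uses fewer than $2|H_{i-1}|$ evaluations, and these sum to at most $4N$. ∎

### A.3 Proof of Theorem 2

Let $E:=\{0,1,2,4,\dots,2^{L-1}\}\subseteq\mathbb Z_N$, and draw independent uniform signs $(z_n)_{n\in\mathbb Z_N}$. Feature $v$ is the one-hot encoding of $(z_{v-e})_{e\in E}$, which has dimension $2^{L+1}=2N$. The label is $y=\prod_nz_n$. This distribution is translation invariant.

Up to scale, $\mathcal D$ is a tensor product of $N$ factors $\mathbf e_+^{\otimes(L+1)}-\mathbf e_-^{\otimes(L+1)}$, where $\mathbf e_+,\mathbf e_-$ are orthonormal. The $n$'th factor is shared by the features in $n+E$. Entanglement is additive over factors, so
$$QE(K)=\ln2\cdot\#\{n:\ n+E\text{ meets both }K\text{ and }K^c\}.$$

The first half of a dilated arrangement is an arc of length $q/2$ for a homomorphism $\theta(n)=an\bmod q$, where $q\ge2$ divides $N$ and $a$ is odd. The element $q/2\in E$ has $\theta(q/2)=q/2$. Hence $n$ and $n+q/2$ lie on opposite sides for every $n$, and the entanglement is $N\ln2$.

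For the second claim, let $\omega(n)$ count the unequal adjacent pairs of digits in the $L$-bit expansion of $n$. Adding $2^i$ modulo $N$ flips one contiguous run of bits, so it changes $\omega$ by at most two. For uniform $n$, the value $\omega(n)$ is binomial with $L-1$ fair trials, and takes each value with probability at most $1/\sqrt L$.

Sort the features by $\omega$. If a prefix ending at value $\omega_0$ splits $n+E$, then $|\omega(n)-\omega_0|\le2$. A prefix therefore splits at most $5N/\sqrt L$ of these sets, and an interval splits at most $10N/\sqrt L$. ∎

### A.4 Proof of Theorem 3

We use the following case of [23, Corollary 2.5], with the parameter $\lambda$ there set to $1/4$.

**Lemma 5 (Tessera and Tointon).** *For every $\delta>0$ there are integers $C$ and $n_0$ such that the following holds. Let $X$ be a finite connected graph of diameter $\Delta\ge\max\{n_0,|X|^\delta\}$, and let $G$ be a vertex-transitive group of automorphisms of $X$. Then $G$ has a normal subgroup $H$ whose orbits have diameter at most $\Delta^{3/4}$, and for which $G/H$ has an abelian subgroup of index at most $C$.*

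The next lemma provides one step of the decomposition. It allows several orbits, because a cycle step may destroy transitivity.

**Lemma 6.** *For every $\eta\in(0,1)$ there is an integer $C$ such that the following holds for every positive integer $c$ and all $N\ge N_1(\eta,c)$. Let $2\le|W|\le N$, and let a finite group $\Lambda$ act on $W$ with at most $c$ orbits. Let $F$ be a $\Lambda$-invariant connectivity function on $W$, and let $A$ be balanced in $W$. Then $(W,\Lambda)$ admits one of the following:*

- *a cluster step in which all unions of blocks have $F\le N^{3\eta}F(A)$; or*
- *a cycle step of index at most $C$, with $q\ge N^\eta$, in which all arcs have $F\le N^{3\eta}F(A)$.*

*Proof.* Take $C$ from Lemma 5 with $\delta=\eta/2$. Set
$$t:=\lceil3N^\eta\ln N\rceil,\qquad b:=8t\,F(A).$$
Throughout, $N$ is large in terms of $\eta$ and $c$. In particular $N^\eta\ge3$ and $16CN^\eta b\le N^{3\eta}F(A)$.

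We will use the following consequence of Lemma 1.

**(∗)** Suppose $Y$ is a nonempty proper subset of $W$ with $F(Y)\le4b$, and $Y$ has at most $CN^\eta$ images under $\Lambda$. Then the cells of these images form a cluster step with the required bound.

**Step 1: An invariant graph.** Let $d(u,v)$ be the probability that $\gamma A$ separates $u$ from $v$, for uniform $\gamma\in\Lambda$. This is an invariant pseudometric. Since $A$ is balanced, its mean over ordered pairs is at least $4/9$.

Let $X$ be the graph on $W$ joining distinct $u,v$ whenever $d(u,v)\le N^{-\eta}$. Two distinct non-adjacent vertices share a cell of $\gamma_1A,\dots,\gamma_tA$ with probability at most $N^{-3}$. Hence all cells are cliques of $X$ with probability at least $1-1/N$.

If $X$ is disconnected, fix an outcome in which all cells are cliques. Every union of components is then a union of cells, and has $F\le b$ by Lemma 1. The components give the required cluster step.

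Assume from now on that $X$ is connected. By the triangle inequality for $d$, its diameter $\Delta$ is at least $\frac49N^\eta$. Distances below are graph distances in $X$.

**Step 2: An abelian quotient.** Fix a $\Lambda$-orbit $O$. Its successive neighborhoods are invariant and grow until they cover $W$, so every vertex is within distance $c-1$ of $O$.

Form a graph on $O$ by joining distinct points at distance at most $2c$. Replacing each vertex of a path in $X$ by a nearest point of $O$ shows that this graph is connected and has diameter at most $\Delta$. Its diameter is at least $(\Delta-2c)/(2c)\ge N^{\eta/2}$, and $\Lambda$ acts on it transitively.

Apply Lemma 5 and take preimages in $\Lambda$. We obtain $H\le\Lambda'\le\Lambda$, where $H$ is normal in $\Lambda$, the quotient $\Lambda'/H$ is abelian, and $[\Lambda:\Lambda']\le C$. Every $H$-orbit in $W$ has diameter at most $2c\Delta^{3/4}+2c\le4c\Delta^{3/4}$. The group $\Lambda'$ has at most $Cc$ orbits, so every vertex is within distance $Cc$ of each of them.

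**Step 3: An eigenfunction.** Inner products in this step use counting measure. Fix $o\in W$, and let $B_r$ be the set of vertices within distance $r$ of the orbit $Ho$. Let $r_0:=\lceil\Delta^{3/4}\rceil$. Since $|B_{r_0}|\le N|B_0|$, some $1\le r\le r_0$ satisfies $|B_r|\le N^{1/r_0}|B_{r-1}|$.

Let $f:=\mathbf 1_{B_r}$. When all cells are cliques, $\Pi_tf=1$ on $B_{r-1}$. Since $\Pi_tf\ge0$ always,
$$\langle f,T_tf\rangle\ge(1-1/N)\,N^{-1/r_0}\|f\|^2\ge\tfrac34\|f\|^2.$$

Some vertex is at distance at least $\Delta/2$ from $o$. Hence some $\gamma\in\Lambda'$ moves $o$ by at least $\Delta/2-Cc$. The set $B_r$ lies within distance $r_0+4c\Delta^{3/4}$ of $o$, so it is disjoint from $\gamma B_r$. The function $g:=\mathbf 1_{B_r}-\mathbf 1_{\gamma B_r}$ therefore has $\|g\|^2=2\|f\|^2$. As $I-T_t$ is positive semidefinite and commutes with $\gamma$,
$$\langle g,(I-T_t)g\rangle\le4\langle f,(I-T_t)f\rangle\le\tfrac12\|g\|^2.$$

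Consider the space of $H$-invariant complex functions that sum to zero on each $\Lambda'$-orbit. It contains $g$, and is preserved by $T_t$ and by $\Lambda'$. Thus $T_t$ has an eigenvalue at least $1/2$ on it.

The abelian group $\Lambda'/H$ acts on the corresponding eigenspace, and so has a common eigenvector $\psi\ne0$ there:
$$\psi(\gamma v)=\chi(\gamma)\psi(v)\qquad\text{for all }\gamma\in\Lambda',\ v\in W.$$
The character $\chi$ is nontrivial because $\psi$ sums to zero on each orbit. Write $\chi=e^{2\pi i\varphi/q}$ with $\varphi:\Lambda'\to\mathbb Z_q$ surjective.

Scale $\psi$ so that $|\psi|\le1$ everywhere and $\psi(v_0)=1$ for some $v_0$. Lemma 3 gives
$$\widehat F(\operatorname{Re}(\zeta\psi))\le b\qquad\text{for every complex }\zeta\text{ with }|\zeta|=1.\tag{4}$$

**Step 4: Two cases that yield clusters.** Suppose $q<N^\eta$. The function $\operatorname{Re}\psi$ equals one at $v_0$ and sums to zero, so $Y=\{\operatorname{Re}\psi>\tau\}$ is nonempty and proper for all $\tau\in(0,1)$. By (4), one such set has $F(Y)\le b$. It is fixed by $\ker\chi$, which has index at most $Cq$ in $\Lambda$, so (∗) applies.

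Suppose next that $\min|\psi|<1/2$. For $\zeta$ uniform on the unit circle, $|\psi|=\frac\pi2\mathbb E_\zeta|\operatorname{Re}(\zeta\psi)|$. Convexity and (4) give $\widehat F(|\psi|)\le\pi b/2$. Hence, for some $\tau\in(1/2,1)$, the nonempty proper set $Y=\{|\psi|>\tau\}$ has $F(Y)\le\pi b$. It is fixed by $\Lambda'$, so (∗) applies again.

**Step 5: The cyclic coordinate.** It remains to treat the case where $q\ge N^\eta$ and $1/2\le|\psi|\le1$. By (4), there is $\tau\in(0,1/4)$ for which $Y:=\{\operatorname{Re}\psi>\tau\}$ has $F(Y)\le4b$. Define
$$\alpha(v):=\arccos\frac{\tau}{|\psi(v)|}\in\Big(\frac\pi3,\frac\pi2\Big),\qquad\Theta(v):=\arg\psi(v)+\alpha(v),$$
with $\Theta$ reduced modulo $2\pi$ to $(0,2\pi]$. Then $v\in Y$ exactly when $0<\Theta(v)<2\alpha(v)$.

Set $\theta(v):=j$ when $\Theta(v)\in(2\pi j/q,\,2\pi(j+1)/q]$. Since $\alpha$ is $\Lambda'$-invariant, $\theta(\gamma v)=\theta(v)+\varphi(\gamma)$. Thus $\theta$ defines a cycle step.

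Let $1\le j\le q/3$ and $s:=2\pi j/q$, and choose $\gamma\in\Lambda'$ with $\varphi(\gamma)=j$. For every $v$ we have $s<2\alpha(v)$ and $s+2\alpha(v)<2\pi$. Moreover, $v\in\gamma Y$ exactly when $s<\Theta(v)<s+2\alpha(v)$. Consequently,
$$Y\setminus\gamma Y=\{0<\Theta\le s\}=\theta^{-1}(\{0,\dots,j-1\}).$$
By (1) and invariance, every arc of length at most $q/3$ has $F\le8b$.

Finally, $\lfloor q/2\rfloor\le2\lfloor q/3\rfloor$ for $q\ge3$, so every arc or its complement is a union of at most two such arcs. All arcs therefore have $F\le16b$, as required. ∎

**Completing the proof of Theorem 3.** Let $\eta:=\epsilon/4$, take $C$ from Lemma 6, and put $c:=C^{\lceil1/\eta\rceil}$. Starting from $(V,\Gamma)$, apply Lemma 6 at each pair $(W,\Lambda)$ to the function $F_W$ and the balanced set supplied by Lemma 2.

We first check that there are always at most $c$ orbits. If a group element maps one point of a block to another point of that block, it stabilizes the block. A cluster step therefore does not increase the number of orbits. By the same argument, a cycle step multiplies it by at most $C$. A cycle step also divides the size by $q\ge N^\eta$, so a branch contains at most $1/\eta=4/\epsilon$ cycle steps. The bound $c$ follows.

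Next we bound the depth. In a cluster step, a block that misses some orbit has strictly fewer orbits than its parent. If a block meets every orbit, then all blocks are its images, so it has at most half the size of its parent. A branch thus contains at most $L$ steps that halve the size, and at most $c(1+1/\eta)$ other steps. Its length is at most
$$\ell:=L+c(1+1/\eta).$$

Let $\beta:=2N^{3\eta}\,\mathrm{OPT}(F)$. At each step, every union of blocks or arc of slices $U\subseteq W$ satisfies
$$F(U)\le F(W)+F_W(U)\le F(W)+\beta.$$
By induction along a branch, all these sets have $F\le\ell\beta$.

A prefix of any arrangement following the decomposition is a union of at most $\ell$ such sets, one from each step on a branch. An interval is a difference of two prefixes, so its value is at most
$$2\ell^2\beta=4\ell^2N^{3\eta}\,\mathrm{OPT}(F)\le N^{\epsilon}\,\mathrm{OPT}(F)$$
for all sufficiently large $N$. ∎
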